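# A Short Proof of Incremental Learning in Robust Sparse Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Ma, Chen, He, Fattahi and Hu, which states that a subgradient method with small initialization finds a sparse mean from heavy-tailed, adversarially corrupted samples. Our argument examines the empirical subgradient at three fixed points per coordinate. One deterministic lemma then controls both the zero and the nonzero coordinates along the whole trajectory. No uniform concentration, anti-concentration, hitting time or auxiliary estimator is needed. We also show that the printed statement requires two corrections: the third moment of a zero-mean coordinate must be measured against its own variance, and the stepsize must be bounded. When all coordinate variances equal $\sigma^2$, as the original concentration argument assumes, we obtain the statement as printed.

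## 1 Introduction

Robust statistics seeks estimators that tolerate heavy tails and corrupted observations. In high dimensions, one also wants the error to depend on the sparsity of the target instead of the ambient dimension. The basic problem of this kind is to estimate the $k$-sparse mean $\mu^\star\in\mathbb R^d$ of a distribution $\mathbb P$ in the following model.

**Definition 1.1 (Strong contamination model).** Let $Y_1,\dots,Y_n$ be i.i.d. with law $\mathbb P$. An adversary who sees all of them overwrites at most $\epsilon n$ of them. The estimator receives the resulting points $X_1,\dots,X_n$.

Ma et al. [MCHFH26] write the mean as $u^2-v^2$ and run a subgradient method (SubGM) on an $\ell_1$-loss. Their main result, Theorem 4.1 of that paper, gives error $O(\sigma\sqrt{k\epsilon})$ throughout a long window of iterations. It also gives support recovery when the nonzero entries exceed the noise level. The algorithm does not need to know $k$.

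Their proof first controls the subgradient uniformly over intervals. It then follows each nonzero coordinate up to a hitting time, bounds the overshoot, and traps the later iterates near the median-of-means estimator, which is analyzed separately. The zero coordinates require a further bootstrap. This suggests a question:

> *How much must one know about the data, and about the trajectory, to prove incremental learning?*

We show that three numbers per coordinate suffice, and that the trajectory need not be divided into phases. Table 1 compares the two arguments. Our contributions are as follows.

- **One lemma for all coordinates.** The value of the subgradient at a single point yields upper and lower envelopes for $u^2$ that hold at all times (Lemma 5.3). Each part of the theorem follows by choosing that point.
- **Pointwise probability.** Hoeffding's inequality is applied at three points per coordinate. Normal approximation is used only at the origin, and only off the support.
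- **Corrected hypotheses.** The statement in [MCHFH26] is false if read literally. We give two counterexamples and prove the theorem with the corresponding corrections.

| Step | [MCHFH26] | This paper |
|---|---|---|
| Sampling error | Dvoretzky–Kiefer–Wolfowitz inequality | Hoeffding at three points |
| Drift on the support | Berry–Esseen and Gaussian tails | Chebyshev |
| Drift off the support | Berry–Esseen and anti-concentration on an interval | Berry–Esseen at $0$ |
| Nonzero coordinates | Hitting time, overshoot bound, median-of-means theorem, trapping induction | Lemma 5.3 |
| Zero coordinates | Bootstrap near $0$ | Lemma 5.3 |

*Table 1: Ingredients of the two proofs.*

## 2 Related Work

**Robust sparse mean estimation.** Diakonikolas, Kane, Lee and Pensia [DKLP22] gave an efficient estimator for heavy-tailed data. See [IP26] for recent work on faster algorithms. These papers study different algorithms, and we know of no proof of the SubGM guarantee other than that of [MCHFH26].

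Our probabilistic tools are standard. Chebyshev's inequality within blocks, followed by Hoeffding's inequality across blocks, is the classical median-of-means argument [NY83, LM19]. Testing a monotone estimating function at fixed points appears already in [Hub64]. Minsker and Strawn [MS17] analyze median-of-means through the Berry–Esseen bound.

**Incremental learning.** Vaškevičius, Kanade and Rebeschini [VKR19] analyzed the parametrization $u^2-v^2$ for sparse least squares. Ma and Fattahi [MF22] studied subgradient methods for diagonal networks with $\ell_1$-loss.

From [VKR19, Section 4] we borrow the observation that the product $uv$ cannot grow. From [MCHFH26] we keep the multiplicative form of the updates, the gap in growth rates between zero and nonzero coordinates, and the use of Berry–Esseen off the support. Our inductions follow a pattern familiar from constant-stepsize subgradient methods: either the iterate drifts the right way, or it is close enough that one step does little harm. What we add is the envelope lemma, which combines these ideas with monotonicity.

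**Notation.** Squares of vectors are taken entrywise. We write $a_+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$, and $\Phi$ is the standard normal distribution function. As in the proofs of [MCHFH26], $\operatorname{sign}(0)=0$. We assume $\mu^\star\ne0$, and let $\mu^\star_{\max}$ and $\mu^\star_{\min}$ be the largest and smallest nonzero values of $|\mu_i^\star|$. The variance and third absolute central moment of the $i$th coordinate of $\mathbb P$ are $\sigma_i^2$ and $\rho_i$. Throughout, $\delta\in(0,1)$ and
$$\tau=\sigma\sqrt\epsilon,\qquad r=24\tau,\qquad \kappa=(1+\eta)^2,$$
where $\sigma$ bounds every $\sigma_i$ and $\eta$ is the stepsize.

## 3 Overview of Our Approach

We analyze the algorithm of [MCHFH26] without modification. It splits the sample indices, independently of the data, into $J=100\lceil\epsilon n\rceil$ blocks of size $B=n/J$. As in that paper, $B$ is assumed to be an integer. With $\bar X_j$ the mean of block $j$, SubGM is run on
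$$\mathcal L(u,v)=\frac1{2J}\sum_{j=1}^J\big\|\bar X_j-(u^2-v^2)\big\|_1,\qquad u(0)=v(0)=\alpha\vec 1 .$$
It returns $\hat\mu(T)=u(T)^2-v(T)^2$ and the index set $I=\{i:|\hat\mu_i(T)|\ge\alpha\}$.

**Scalar dynamics.** The coordinates evolve separately. Define
$$\beta_i(x)=\frac1J\sum_{j=1}^J\operatorname{sign}(\bar X_{j,i}-x).$$
Dropping the index $i$ and writing time as a subscript, the iteration is
$$u_{t+1}=(1+\eta\beta(x_t))\,u_t,\qquad v_{t+1}=(1-\eta\beta(x_t))\,v_t,\qquad x_t=u_t^2-v_t^2, \tag{1}$$
with $u_0=v_0=\alpha$. Whatever the adversary does, $\beta$ is nonincreasing and takes values in $[-1,1]$.

**Envelopes.** Fix a level $a\geq 0$. When $u_t^2$ is below $a$, so is $x_t$, and $u_t$ grows at rate at least $\beta(a)$. When $u_t^2$ is above $a+\alpha^2$, the bound on the product forces $v_t^2<\alpha^2$. Then $x_t>a$, and $u_t$ grows at rate at most $\beta(a)$. Thus the single number $\beta(a)$ constrains the entire trajectory, however often it crosses $a$.

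## 4 Main Result

### 4.1 Estimation and Identification of the Support

**Theorem 4.1 (Convergence guarantee for SubGM).** Suppose $\mathbb P$ has a $k$-sparse mean $\mu^\star$, that $\sigma_i\le\sigma$ for all $i$, and that
$$\rho_i\le 0.005\,\sigma_i^3/\sqrt\epsilon\qquad\text{whenever }\mu_i^\star=0. \tag{2}$$
Let $n\ge 20000\log(2d/\delta)/\epsilon$ samples be generated as in Definition 1.1, and choose
$$0<\eta\le\frac{\sigma\sqrt\epsilon}{\mu^\star_{\max}}\wedge\sqrt2,\qquad 0<\alpha\le\sigma\sqrt{\epsilon/d}\wedge(\mu^\star_{\max})^{-5}.$$
Then $\kappa<6$, and with probability at least $1-\delta$ the following hold for every integer $T$ with
$$\tfrac2\eta\log(1/\alpha)\le T\le\tfrac6\eta\log(1/\alpha). \tag{3}$$

- **Coordinate-wise error.** Every coordinate satisfies $|\hat\mu_i(T)-\mu_i^\star|\le27\kappa\sigma\sqrt\epsilon$. If $\mu_i^\star=0$, then $|\hat\mu_i(T)|\le\kappa\alpha^{1.1}$.
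- **$\ell_2$-error.** We have $\|\hat\mu(T)-\mu^\star\|_2\le28\kappa\sigma\sqrt{k\epsilon}$.
- **Identification of the support.** If also $\epsilon\le(\mu^\star_{\min})^2/(961\sigma^2)$, then $|\hat\mu_i(T)|\ge\sigma\sqrt\epsilon$ on the support of $\mu^\star$ and $|\hat\mu_i(T)|<\alpha$ off it. In particular, $I$ equals the support.

**Comparison to the existing result.** The algorithm, sample size, time window and rates are those of [MCHFH26]. That paper also gives a version with the explicit bounds $30\sigma\sqrt\epsilon$, $\alpha$ and $31\sigma\sqrt{k\epsilon}$. We recover these constants whenever $\mu^\star_{\max}\ge20\sigma\sqrt\epsilon$; see (10). Otherwise the zero vector already meets those bounds, and our constants are at most six times larger.

Some of our hypotheses are weaker. We bound only the diagonal of the covariance matrix, and we need no third moment on the support.

Two hypotheses are stronger than the printed ones: condition (2) has $\sigma_i^3$ in place of $\sigma^3$, and we require $\eta\le\sqrt2$. Section 4.2 shows that the theorem fails if either change is undone.

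The first change is implicit in the original proof. Its concentration lemma takes the variance to equal $\sigma^2$, and then (2) is the printed condition. The second change matters only when $\mu^\star_{\max}<\sigma\sqrt{\epsilon/2}$, and Appendix A removes it when all variances equal $\sigma^2$. In that setting we therefore prove Theorem 4.1 of [MCHFH26] as printed.

**The second stage.** Once $I$ equals the support, one can apply a dense robust estimator to the coordinates in $I$. This step of [MCHFH26] needs only a union bound, and it carries over unchanged.

### 4.2 Necessity of the Two Corrections

Let $\epsilon=1/(100B)$ for any positive integer $B$, and let $\sigma=\epsilon^{-1/2}$, so that $\tau=1$. Let $n$ be any multiple of $1/\epsilon$ that meets the sample size bound. No sample is corrupted in either example.

**Proposition 4.1 (Counterexamples to the literal statement).**

(a) Let $c\in(0,1]$, $M\ge24$ and $d\ge2$. There is a distribution with mean $(M,0,\dots,0)$, covariance $\Sigma\preceq\sigma^2I_d$, and $\rho_i\le c^3\sigma^3/\sqrt\epsilon$ for all $i$, that has the following property. If $\eta\le1/M$ and $\alpha\le M^{-5}\wedge\sqrt{c/8}$, then with probability at least $1-\delta$,
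$$\hat\mu_i(T)\ge \tfrac c3\,\sigma\sqrt\epsilon\qquad\text{for all }i\ge2\text{ and all }T\text{ satisfying (3)}.$$

(b) Let $d=1$, let $\mathbb P$ be the point mass at $1/2$, and let $\eta=\sigma\sqrt\epsilon/\mu^\star_{\max}=2$. Then the largest value of $|\hat\mu(T)|$ over the window (3) is unbounded as $\alpha\to0$.

In (a), the error is at least $\frac c3\sigma\sqrt{(d-1)\epsilon}$ although $k=1$. So no choice of universal constants repairs the printed statement.

## 5 Proofs

Section 5.1 states the classical inequalities we use. Section 5.2 proves Theorem 4.1, and Section 5.3 proves Proposition 4.1.

### 5.1 Preliminaries

Besides Chebyshev's inequality, we use two facts.

**Lemma 5.1 (Hoeffding's inequality [Hoe63]).** The average of $J$ independent $[-1,1]$-valued random variables differs from its expectation by more than $s$ with probability at most $2e^{-Js^2/2}$.

**Lemma 5.2 (Berry–Esseen bound [KS12, She11]).** Let $Z$ be the standardized sum of $B$ i.i.d. variables with variance $s^2>0$ and third absolute central moment $\rho$. Then $|\Pr(Z\le z)-\Phi(z)|\le\rho/(2s^3\sqrt B)$ for all $z\in\mathbb R$.

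Taking left limits gives the same bound for $\Pr(Z<z)$. Since $\mathbb E\operatorname{sign}(Z-z)=1-\Pr(Z\le z)-\Pr(Z<z)$, it follows that
$$\big|\mathbb E\operatorname{sign}(Z-z)-(1-2\Phi(z))\big|\le\frac{\rho}{s^3\sqrt B}. \tag{4}$$

### 5.2 Proof of Theorem 4.1

The first lemma is deterministic.

**Lemma 5.3 (Envelopes).** Let $\beta:\mathbb R\to[-1,1]$ be nonincreasing and let $0<\eta\le\sqrt2$. For all $a\in\mathbb R$, $b\ge0$ and $t\ge0$, the iterates (1) satisfy:

(i) if $\beta(a)\le b$, then $u_t^2\le\kappa\,(a_++\alpha^2)(1+\eta b)^{2t}$;

(ii) if $\beta(a)\ge b$ and $a>0$, then $u_t^2\ge\min\{(1-2\eta)a,\ \alpha^2(1+\eta b)^{2t}\}$.

*Proof.* Each step multiplies $u_tv_t$ by $1-\eta^2\beta(x_t)^2\in[-1,1]$, so
$$|u_tv_t|\le\alpha^2. \tag{5}$$
Both claims hold at $t=0$. We check that each is preserved by one step.

(i) If $u_t^2\le a_++\alpha^2$, then $u_{t+1}^2\le\kappa(a_++\alpha^2)$. Otherwise (5) gives $v_t^2<\alpha^2$, so $x_t>a$ and $\beta(x_t)\le b$. Then $-1\le1+\eta\beta(x_t)\le1+\eta b$, and $u_{t+1}^2\le(1+\eta b)^2u_t^2$.

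(ii) If $u_t^2\ge a$, then $u_{t+1}^2\ge(1+\eta\beta(x_t))^2a\ge(1-2\eta)a$. Otherwise $x_t<a$, so $\beta(x_t)\ge b$ and $u_{t+1}^2\ge(1+\eta b)^2u_t^2$. ∎

The second lemma is all that we need from the data.

**Lemma 5.4 (Three values).** Under the hypotheses of Theorem 4.1, with probability at least $1-\delta$, every coordinate $i$ satisfies
$$\beta_i(\mu_i^\star-r)\ge0.6,\qquad\beta_i(\mu_i^\star+r)\le-0.6,\qquad\text{and}\quad|\beta_i(0)|\le0.075\ \text{ if }\mu_i^\star=0. \tag{6}$$

*Proof.* Let $\bar Y_j$ be the block means before corruption, and put $m_i(a)=\mathbb E\operatorname{sign}(\bar Y_{1,i}-a)$. The adversary alters at most $\epsilon n\le J/100$ blocks, and so moves $\beta_i(a)$ by at most $0.02$. Apply Lemma 5.1 to the $J$ independent variables $\operatorname{sign}(\bar Y_{j,i}-a)$ with $s=0.002$. Since $J\ge2\cdot10^6\log(2d/\delta)$, for each fixed $i$ and $a$ we get
$$\Pr\big(|\beta_i(a)-m_i(a)|>0.022\big)\le2\Big(\frac\delta{2d}\Big)^4\le\frac\delta{3d}. \tag{7}$$

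It remains to bound $m_i$ at the three points. Since $\epsilon n\ge100$, we have $1/B\le101\epsilon$. Chebyshev's inequality gives $\Pr(|\bar Y_{1,i}-\mu_i^\star|\ge r)\le101/576<0.18$. Hence $m_i(\mu_i^\star-r)\ge0.64$ and $m_i(\mu_i^\star+r)\le-0.64$.

Now let $\mu_i^\star=0$. If $\sigma_i=0$, then $m_i(0)=0$. Otherwise (2) and (4) with $z=0$ give $|m_i(0)|\le0.005\sqrt{101}<0.051$. A union bound over at most $3d$ instances of (7) gives (6). ∎

*Proof of Theorem 4.1.* Assume (6). We may assume $\alpha\le1$, since otherwise the window (3) is empty. Fix a coordinate, write $\mu=\mu_i^\star$, and use the notation of (1).

Negating the data swaps $u$ and $v$, replaces $\mu$ by $-\mu$, and replaces $\beta(x)$ by $-\beta(-x)$. This preserves (6). So every bound on $u$ below also holds for $v$, with $-\mu$ in place of $\mu$.

**Residual dynamics.** Let $\mu=0$. Lemma 5.3(i) with $a=0$ and $b=0.075$, together with (3), gives
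$$u_T^2\le\kappa\alpha^2e^{0.15\eta T}\le\kappa\alpha^{1.1}.$$
The same holds for $v_T^2$, so $|x_T|\le\kappa\alpha^{1.1}$.

**Signal dynamics.** For any value of $\mu$, we claim that
$$(1-2\eta)(\mu-r)_+\ \le\ u_T^2\ \le\ \kappa\big((\mu+r)_++\alpha^2\big). \tag{8}$$
The upper bound is Lemma 5.3(i) with $a=\mu+r$ and $b=0$. The lower bound is trivial unless $\mu>r$. In that case $\eta\le\tau/r=1/24$, so $\log(1+0.6\eta)\ge0.6\eta/(1+0.6\eta)\ge0.55\eta$. By (3),
$$\alpha^2(1+0.6\eta)^{2T}\ge\alpha^2e^{1.1\eta T}\ge\alpha^{-1/5}\ge\mu^\star_{\max}. \tag{9}$$
Lemma 5.3(ii) with $a=\mu-r$ and $b=0.6$ now gives the lower bound.

Put $w=\mu+r$. Subtract the lower bound on $v_T^2$ from the upper bound on $u_T^2$, and use $\kappa-1\ge2\eta$:
$$x_T\le\kappa(w_++\alpha^2)-(1-2\eta)(-w)_+\le w+(\kappa-1)|w|+\kappa\alpha^2 .$$
We have $(\kappa-1)|\mu|=(2+\eta)\eta|\mu|\le2\kappa\tau$ and $\alpha^2\le\alpha\le\tau$. Therefore
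$$x_T-\mu\le\kappa r+(\kappa-1)|\mu|+\kappa\alpha^2\le27\kappa\tau .$$
By symmetry, $|x_T-\mu|\le27\kappa\tau$.

**Putting everything together.** The two coordinate-wise bounds and $\alpha\sqrt d\le\tau$ give
$$\|\hat\mu(T)-\mu^\star\|_2\le27\kappa\tau\sqrt k+\kappa\alpha\sqrt d\le28\kappa\tau\sqrt k .$$
If $\mu^\star_{\max}\ge20\tau$, then $\kappa\le1.05^2$. Also $\alpha^6=\alpha^5\cdot\alpha\le(\tau/\mu^\star_{\max})^5\le20^{-5}$, so $\alpha^{0.1}<0.8$. Hence
$$27\kappa<30,\qquad28\kappa<31,\qquad\kappa\alpha^{1.1}<\alpha. \tag{10}$$
The hypothesis for identification says that $\mu^\star_{\min}\ge31\tau$, so (10) applies. Thus $|\hat\mu_i(T)|\ge31\tau-30\tau=\tau\ge\alpha$ on the support, and $|\hat\mu_i(T)|<\alpha$ off it. ∎

### 5.3 Proof of Proposition 4.1

(a) Let the first coordinate equal $M$. Let the others be independent copies of $W=c(1-\xi/\epsilon)$, where $\xi$ is Bernoulli with parameter $\epsilon$. Then $\mathbb EW=0$ and $\mathbb EW^2\le c^2/\epsilon\le\sigma^2$. Since $|W|\le c/\epsilon$, we also have $\mathbb E|W|^3\le c^3/\epsilon^2=c^3\sigma^3/\sqrt\epsilon$.

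For $i\ge2$, a block mean equals $c$ with probability at least $1-\epsilon B=0.99$, so $m_i(c/2)\ge0.98$. Inequality (7) uses no moment assumption. It shows that, with probability at least $1-\delta$, we have $\beta_i(c/2)\ge0.6$ for all $i\ge2$.

Since $\eta\le1/24$, inequality (9) holds, and Lemma 5.3(ii) gives $u_T^2\ge(1-2\eta)c/2\ge11c/24>\alpha^2$. By (5), $v_T^2\le\alpha^2\le c/8$. Hence $x_T\ge c/3$.

(b) Choose $\alpha$ so that $1/(2\alpha^2)$ is not an integer. Whenever $x_t\ne1/2$ we have $\beta(x_t)=\pm1$, and the step multiplies one of $u_t^2,v_t^2$ by $9$ and leaves the other unchanged. By induction, $x_t=\alpha^2(9^p-9^q)$ for nonnegative integers with $p+q=t$. In particular, $x_t$ never equals $1/2$.

For odd $t$ we have $p\ne q$, so $|x_t|\ge\frac89\,9^{(t+1)/2}\alpha^2\ge3^t\alpha^2$. For small $\alpha$, the window (3) contains an odd $T\ge3\log(1/\alpha)-2$. For this $T$ we get $|x_T|\ge\alpha^{2-3\log3}/9$, which tends to infinity as $\alpha\to0$. ∎

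## 6 Conclusion

The guarantee for SubGM rests on two structural facts: the subgradient is monotone, and the product of the two factors cannot grow. Given these, three values of the subgradient control each coordinate throughout the time window. The proof also isolates the role of the third moment. Bounded variance is enough to learn the nonzero entries. The third moment serves only to balance the signs of the block means off the support, and without that balance the output can be dense.

## Appendix A: Large Stepsizes under Equal Variances

This appendix is not used above. It covers the stepsizes $\eta>\sqrt2$ when all variances equal $\sigma^2$. Such a stepsize forces $\mu^\star_{\max}<\tau/\sqrt2$. The hypothesis for identification then fails, so only the $\ell_2$-bound needs proof. The argument is the residual bootstrap of [MCHFH26], applied to every coordinate.

**Proposition A.1.** Suppose $\mu^\star$ is $k$-sparse, and that $\sigma_i=\sigma$ and $\rho_i\le10^{-4}\sigma^3/\sqrt\epsilon$ for all $i$. Let $n$ be as in Theorem 4.1, let $\sqrt2<\eta\le\tau/\mu^\star_{\max}$, and let $0<\alpha\le0.001\tau/\sqrt d$. Then with probability at least $1-\delta$, we have $\|\hat\mu(T)-\mu^\star\|_2\le\sigma\sqrt{k\epsilon}$ for all $T$ satisfying (3).

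*Proof.* For $a=\pm\alpha$, put $z=(a-\mu_i^\star)\sqrt B/\sigma$. Since $\sigma/\sqrt B\ge10\tau$, we have $|z|\le0.071$. By (4),
$$|m_i(a)|\le0.8|z|+10^{-4}\sqrt{101}\le0.059 .$$
By (7) and monotonicity, with probability at least $1-\delta$ we have $|\beta_i|\le0.081<1/12$ on $[-\alpha,\alpha]$ for every $i$. Induction on $t\le\frac6\eta\log(1/\alpha)$ then gives
$$|x_t|\le\max\{u_t^2,v_t^2\}\le\alpha^2e^{\eta t/6}\le\alpha .$$
Therefore $\|\hat\mu(T)-\mu^\star\|_2\le\tau\sqrt{k/2}+\alpha\sqrt d\le\tau\sqrt k$. ∎
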